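# Gap Monotonicity: When Wider Gaps Always Hurt Time Series Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes measure how much an irregular time series leaves unobserved, but their interpolation error has convenient formulas mainly on uniform grids. To reach irregular grids, the error analysis of the Neural CDE model DeNOTS assumes that widening a gap never lowers the posterior variance. We ask which stationary kernels have this property, and prove that it holds exactly when partial autocorrelations alternate in sign on every grid. The property is rigid. At finite smoothness it forces the reciprocal of the spectral density to be a polynomial, and a Matérn kernel has it only for half-integer smoothness. Under any amount of measurement noise, only the exponential kernel has it. Nevertheless, it is strictly weaker than total positivity: for every totally positive kernel with spectral density $F$, we find the exact set of gains $c$ for which $F/(1+cF)$ has the property. The kernel used in DeNOTS violates the assumption. Its cubic spline limit satisfies it, which gives an unconditional error bound with a corrected constant.

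## 1 Introduction

A Neural Controlled Differential Equation (CDE) reads a time series through an interpolant (Kidger et al., 2020), so interpolation error enters its hidden state. Kuleshov et al. (2024), hereafter DeNOTS, bound this effect by modelling the input as a Gaussian process (GP). They start from a formula for uniform grids (Golubev & Krymova, 2013; Zaytsev & Burnaev, 2017). Their Assumption B.5 transfers it to irregular grids: inserting extra time between two observations does not lower the posterior variance anywhere. They prove this for the exponential kernel, simulate it for the Gaussian kernel, and apply it to the spectral density $Q/(\omega^4+\xi^4)$.

The assumption sounds harmless, but two effects compete. Widening a gap moves data away from the target, which loses information. It also makes the observations less redundant, which gains information. For which kernels does the first effect always win? We call them *gap-monotone*.

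The paper contributes the following; Table 1 lists examples.

- **A criterion.** Gap monotonicity is equivalent to a sign rule for partial correlations.
- **Rigidity.** A gap-monotone kernel of finite smoothness has a polynomial reciprocal spectrum. We list all gap-monotone processes that are not twice differentiable, and all that remain gap-monotone under noise.
- **An exact feedback threshold.** For every totally positive kernel, we determine how much spectral feedback preserves the property. This gives gap-monotone kernels that are not totally positive.
- **Error bounds.** We prove the irregular-grid spline bound without the assumption and correct its constant.

Section 2 fixes the setting, and Sections 3–6 state the results. Earlier work is discussed in Appendix A, and the proofs are in Appendix B.

| Kernel | Status in DeNOTS | Exact data | Noisy data |
|---|---|---|---|
| Exponential | proved for exact data | Yes | Yes |
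| Gaussian | simulated | Yes | No |
| Matérn, $\nu=3/2,5/2,\dots$ | – | Yes | No |
| Matérn, $\nu+1/2\notin\mathbb N$ | – | No | No |
| Wendland, rational quadratic | – | No | No |
| Spectrum $1/(\omega^4+\xi^4)$, $\xi>0$ | assumed | No | No |
| Spectrum $1/((\omega^2+1)(\omega^2+5)^3+c)$, $c>-125$ | – | iff $c\le27$ | No |

*Table 1: Which kernels are gap-monotone.*

## 2 Setting

**Kernels.** Let $x(t)$ be a centred stationary real GP with covariance
$$K(t)=\frac1{2\pi}\int_{\mathbb R}e^{i\omega t}F(\omega)\,d\omega ,$$
where $F\ge0$ is even, integrable and not almost everywhere zero. We call such a $K$ a *kernel*, and identify densities that agree almost everywhere. A kernel is continuous and vanishes at infinity. Its Gram matrices at distinct points are positive definite.

**Posterior quantities.** Let $S$ be a finite set of observation times. Write $K_S(s,t)$, $\sigma_S^2(t)$ and $\rho_S(s,t)$ for the covariance, variance and correlation given $x|_S$. We abbreviate $S\cup\{y\}$ to $S+y$. For $s,t\notin S$, the *signed correlation* is
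$$r_S(s,t)=(-1)^{\#\{\text{points of }S\text{ between }s\text{ and }t\}}\rho_S(s,t).$$

**Stretches.** A *stretch* is a map $\phi:\mathbb R\to\mathbb R$ with $\phi(t)-\phi(s)\ge t-s$ whenever $s<t$.

**Definition 2.1.** A kernel is *gap-monotone* if $\sigma^2_{\phi(S)}(\phi(t))\ge\sigma_S^2(t)$ for every finite $S$, every $t\notin S$ and every stretch $\phi$.

This is equivalent to the widening statement in Assumption B.5 of DeNOTS (see Appendix B.1).

## 3 Sign Rule

Gap monotonicity compares different grids. It can nevertheless be checked one grid at a time.

**Theorem 3.1 (Sign rule).** For a kernel $K$, the following are equivalent.

- **(a)** $K$ is gap-monotone.
- **(b)** For all finite $S$ and $t\notin S$, the variance $\sigma^2_{S+y}(t)$ is nondecreasing in $y>\max(S+t)$.
- **(c)** Partial autocorrelations alternate: $(-1)^{|S|}\rho_S(s,t)\ge0$ whenever $s<t$ and $S\subset(s,t)$ is finite.
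- **(d)** $r_S(s,t)\ge0$ for all finite $S$ and $s,t\notin S$.
- **(e)** Moving one observation farther from the target, on the same side, never lowers the variance. The observation may jump over others.

Condition (d) says that every Gram matrix at increasing times has an inverse with checkerboard signs. Taking $|S|\le1$ in (c) gives a quick test.

**Corollary 3.2.** A gap-monotone kernel satisfies $K\ge0$ and $K(0)K(y+z)\le K(y)K(z)$ for $y,z\ge0$. Since $K(1)<K(0)$, it decays at least exponentially.

**Totally positive kernels.** A kernel is *totally positive* if $\det(K(s_j-t_k))\ge0$ for all increasing tuples $(s_j)$ and $(t_k)$. By Schoenberg (1951), this holds exactly when $F=1/E$ with
$$E(\omega)=Ce^{\gamma\omega^2}\prod_{j\ge1}\Big(1+\frac{\omega^2}{\lambda_j^2}\Big),\tag{1}$$
where $C>0$, $\gamma\ge0$, $0<\lambda_1\le\lambda_2\le\dots\le\infty$ and $0<\gamma+\sum_j\lambda_j^{-2}<\infty$.

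Such kernels are classically known to satisfy (c), so they are gap-monotone. This covers the Gaussian kernel and the half-integer Matérn kernels. The next two sections examine what else is possible.

## 4 Rigidity

### 4.1 Finite Smoothness

We say that $K$ has *order* $m\ge1$ if
$$\int\omega^{2m-2}F\,d\omega<\infty=\int\omega^{2m}F\,d\omega .$$
Equivalently, $x$ has exactly $m-1$ mean-square derivatives.

**Theorem 4.1 (Rigidity).** If a kernel of order $m$ is gap-monotone, then $1/F$ is a polynomial of degree $2m$. For $m\in\{1,2\}$, a kernel of order $m$ is gap-monotone if and only if
$$1/F(\omega)=C\prod_{j=1}^m(\omega^2+\lambda_j^2),\qquad C,\lambda_j>0 .$$

Intuitively, $m$ clustered observations reveal every derivative that exists, so one more observation in the cluster is useless. Monotonicity forces it to stay useless as it moves away. This is a Markov property.

**Corollary 4.2.** The Matérn kernel, $F\propto(\lambda^2+\omega^2)^{-\nu-1/2}$, is gap-monotone if and only if $\nu\in\{\frac12,\frac32,\frac52,\dots\}$. The kernel $e^{-|t|^\alpha}$, $0<\alpha\le2$, is gap-monotone if and only if $\alpha\in\{1,2\}$. The following are never gap-monotone: compactly supported kernels of finite order, rational quadratic kernels, and kernels with $F\propto1/(\omega^4+\xi^4)$, $\xi>0$.

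**Example 1.** After rescaling, the DeNOTS kernel is $K(t)=e^{-|t|}(\cos t+\sin|t|)$. It vanishes at $3\pi/4$ and $7\pi/4$, so observations at these times leave the variance of $x(0)$ equal to $1$. Moving the second observation to $2\pi$ widens the gap and lowers the variance to at most $1-e^{-4\pi}$.

### 4.2 Measurement Noise

Now let each observation carry independent Gaussian noise of a fixed variance $\eta>0$. Definition 2.1 applies to the resulting posterior variance of $x(t)$.

**Theorem 4.3 (Noise).** For any $\eta>0$, the noisy model is gap-monotone if and only if $K(t)=K(0)e^{-\lambda|t|}$ for some $\lambda>0$.

In particular, an arbitrarily small nugget destroys the property for the Gaussian kernel.

## 5 Spectral Feedback

By Theorem 4.1, gap monotonicity and total positivity coincide for $m\le2$. In general they differ.

Let $K$ be gap-monotone. By Corollary 3.2, $F$ is continuous and is largest at $0$. For $c>-1/F(0)$, let $K^c$ be the kernel with the closed-loop spectrum
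$$F^c=\frac{F}{1+cF}.$$
We call $c$ the *gain*. Positive gain is negative feedback, applied here to the spectrum of the input. Formally, $1/(\omega^4+\xi^4)$ is the spline spectrum $\omega^{-4}$ with gain $\xi^4$.

**Theorem 5.1 (Critical gain).** Let $K$ be gap-monotone and $c>-1/F(0)$.

1. If $c\le0$, then $K^c$ is gap-monotone.
2. Suppose that $K$ is totally positive, with $E$ as in (1). Then $K^c$ is gap-monotone if and only if
$$c\le c^*:=\sup_{\lambda_1<\theta<\lambda_2}|E(i\theta)| ,$$
where $c^*=0$ if $\lambda_1=\lambda_2$.

When $\lambda_2$ is finite, $c^*$ is the gain at which the two poles of $F^c$ that start at $i\lambda_1$ and $i\lambda_2$ collide. Total positivity requires every pole to stay on the imaginary axis. Within this family, gap monotonicity requires it only of the first.

**Example 2.** Let $E=(\omega^2+1)(\omega^2+5)^3$ and $w=\theta^2$. Then $-E(i\theta)=(w-1)(5-w)^3$, whose maximum is $27$ at $w=2$. So $1/(E+c)$ is gap-monotone exactly for $-125<c\le27$. It is totally positive only for $c=0$, since otherwise the quartic equation $(w-1)(5-w)^3=c$ has at most two real roots, counted with multiplicity.

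The exponential kernel has $c^*=\infty$. The Gaussian kernel and the other half-integer Matérn kernels have $c^*=0$, so any positive gain destroys the property.

## 6 Error Bounds

For infinite $S$, the variance $\sigma_S^2(t)$ is the infimum over finite subsets. Let $S=\{t_k\}_{k\in\mathbb Z}$ have gaps in $[\delta_{\min},\delta_{\max}]\subset(0,\infty)$, and set
$$\bar\sigma_k^2=\frac1{t_{k+1}-t_k}\int_{t_k}^{t_{k+1}}\sigma_S^2(t)\,dt .$$
Let $V(\delta)$ denote the same mean on the uniform grid $\delta\mathbb Z$. DeNOTS models cubic splines by the spectrum $F_\xi=q/(\omega^4+\xi^4)$ with $\xi\to0$. In its frequency convention, $q=16\pi^4Q$.

**Theorem 6.1 (Irregular grids).**

1. Every gap-monotone kernel satisfies $V(\delta_{\min})\le\bar\sigma_k^2\le V(\delta_{\max})$.
2. On any grid with at least two points, the posterior variance under $F_\xi$ has a finite limit as $\xi\to0$. This limit is nondecreasing under stretches. On the grid above,
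$$\kappa q\,\delta_{\min}^3\le\lim_{\xi\to0}\bar\sigma_k^2\le\kappa q\,\delta_{\max}^3,\qquad\kappa=\frac{\sqrt3}{252}-\frac1{840}.$$

Both bounds are attained on uniform grids. There, the limiting error integrated over one gap is
$$\pi^4\Big(\frac{4\sqrt3}{63}-\frac2{105}\Big)Q\delta^4$$
per channel. Lemma 4.6 of DeNOTS omits the term $-2/105$, because its contour argument discards a large arc on which the integrand grows exponentially. Its upper bound is therefore valid but about 21% too large, and its lower bound fails on uniform grids.

**Corollary 6.2.** Let $\mathbf x$ have $u$ independent channels with a gap-monotone kernel, and let $\hat{\mathbf x}$ be its posterior mean given $\mathbf x|_S$. Let $\mathbf f$ be $L_x$-Lipschitz in its input and $L_h$-Lipschitz in its state, with $a>0$ and $aL_h<b$. Suppose that
$$\dot{\mathbf h}=a\mathbf f(\hat{\mathbf x},\mathbf h)-b\mathbf h,\qquad\dot{\mathbf h}^*=a\mathbf f(\mathbf x,\mathbf h^*)-b\mathbf h^*,\qquad\mathbf h(0)=\mathbf h^*(0).$$
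If $0$ and $T>0$ belong to $S$, then
$$\frac1T\int_0^T\mathbb E\|\mathbf h-\mathbf h^*\|^2dt\le\Big(\frac{aL_x}{b-aL_h}\Big)^2u\,V(\delta_{\max}).$$
For $F_\xi$, the limit superior as $\xi\to0$ obeys the same bound with $\kappa q\delta_{\max}^3$ in place of $V(\delta_{\max})$.

## 7 Conclusions

Wider gaps always hurt exactly when partial autocorrelations alternate in sign. Many common kernels fail this test, including almost all Matérn kernels and the kernel for which DeNOTS assumes it. The kernels that pass include the totally positive ones and their feedback transforms up to an explicit critical gain. The spline limit also passes, so the intended Neural CDE bound holds, with a smaller constant.

**Limitations and Future Work.** For order $m\ge3$ and for infinitely smooth kernels, Theorem 3.1 is an exact criterion, but we do not have an explicit list of all admissible spectra. Theorem 5.1 settles the feedback families only. We also do not estimate how large a violation can be, and Example 1 shows that individual violations may be small.

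## Appendix A. Related Works

**Gaussian process interpolation.** Golubev & Krymova (2013) and Zaytsev & Burnaev (2017) compute errors on uniform grids. Bachoc (2013) studies randomly perturbed grids. Cai et al. (2024) and Karvonen & Oates (2026) estimate the size of the posterior covariance, and Stein (2011) asks when distant observations become asymptotically irrelevant. The closest earlier result that we know is the exponential case proved in DeNOTS. We know of no earlier necessary conditions for gap monotonicity.

**Total positivity.** Checkerboard inverses of totally positive matrices are classical (Gantmacher & Krein, 2002; Karlin, 1968), and monotonicity for totally positive kernels is a short deduction from them. Our main results concern the converse and the kernels outside this class. Identity (3) below is the standard recursion for partial correlations, whose sign patterns are studied by Boege et al. (2017). Lemma B.2 is a form of weak interlacing (Friedland, 1985; Pinkus, 1998); we prove it for completeness.

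**Markov processes.** The link between Markov properties and reciprocal spectra goes back to Doob (1944) and Levinson & McKean (1964). The new step in Theorem 4.1 derives the Markov property from monotonicity.

**Green's functions.** Cabada & Saavedra (2016) use auxiliary eigenvalues to determine which constants can be added to a disconjugate operator without changing the sign of a two-point Green's function. Our Neumann series and spectral radius arguments follow the same idea. Theorem 5.1 treats all finite sets of interpolation constraints at once, allows infinite order, and gives an explicit threshold.

## Appendix B. Theory

For tuples $U,V$, we write $A[U;V]$ for the submatrix with rows $U$ and columns $V$ in the listed order, and $A[U]=A[U;U]$. Sets are listed increasingly. We use the same notation for the array $K(s-t)$. The spectral radius is denoted by $\operatorname{spr}$.

### B.1 Sign Rule

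For distinct $s,t,y\notin R$, Gaussian conditioning gives
$$\sigma^2_{R+y}(s)=\sigma^2_R(s)\big(1-r_R(s,y)^2\big),\tag{2}$$
$$r_{R+y}(s,t)=\pm\frac{r_R(s,t)-r_R(s,y)r_R(y,t)}{\sqrt{(1-r_R(s,y)^2)(1-r_R(y,t)^2)}}.\tag{3}$$
The minus sign applies exactly when $y$ lies between $s$ and $t$. To see this, use the usual recursion for $\rho$ and write $r_R(s,t)=\epsilon(s)\epsilon(t)\rho_R(s,t)$, where $\epsilon(s)=(-1)^{|R\cap(-\infty,s)|}$.

**Proof of Theorem 3.1.** Condition (b) is a special case of (a).

*(b) ⇒ (c).* Fix $s$. For finite $S\subset(s,\infty)$, put $g_S(t)=r_S(s,t)$ on $t>\max(S+s)$. This function is continuous, and $|g_S|$ is nonincreasing by (b) and (2). If $g_S(t_0)<0$, it follows that $g_S\le g_S(t_0)$ everywhere to the left of $t_0$. To prove $g_S\ge0$, it therefore suffices to show that $\liminf g_S\ge0$ at the left endpoint.

We induct on $|S|$. For $S=\emptyset$ the limit is $1$. Otherwise write $S=R+y$ with $y=\max S$. By induction, $0\le g_R(t)\le g_R(y)$ for $t>y$. With $p=r_R(y,t)$, identity (3) gives
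$$g_S(t)=\frac{g_R(y)p-g_R(t)}{\sqrt{(1-g_R(y)^2)(1-p^2)}}\ge-\frac{g_R(y)}{\sqrt{1-g_R(y)^2}}\sqrt{\frac{1-p}{1+p}}.$$
As $t\downarrow y$ we have $p\to1$, so the right side tends to $0$.

*(c) ⇒ (d).* We prove $r_S(s,y)\ge0$ for $s<y$ by induction on the number $k$ of points of $S$ outside $[s,y]$. The case $k=0$ is (c). For $k>0$, reflect time if necessary so that $S$ has a point to the right of $y$. Let $t$ be the nearest such point, and let $R=S\setminus\{t\}$.

Each of $r_R(s,y)$, $r_R(s,t)$ and $r_{R+y}(s,t)$ involves $k-1$ outside points, so each is nonnegative. By (3),
$$0\le r_R(s,t)\le r_R(s,y)\,r_R(y,t)\le r_R(s,y).\tag{4}$$
Hence $r_R(s,t)r_R(t,y)\le r_R(s,y)$. By (3) again, $r_{R+t}(s,y)\ge0$.

*(d) ⇒ (e).* Let $s$ be the target, and move an observation from $y$ to $t$. By reflection, assume $s<y<t$. Let $R$ be the set of other observations. If $t\in R$, we have only deleted an observation. Otherwise (d) and (3) give (4), and (2) gives $\sigma^2_{R+t}(s)\ge\sigma^2_{R+y}(s)$.

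*(e) ⇒ (a).* Translate $\phi$ so that it fixes the target. Then move the observations to their images one at a time, outermost first on each side. ∎

**Totally positive kernels.** We have $\det K[s,S;t,S]=K_S(s,t)\det K[S]$. So (c) is equivalent to
$$(-1)^{|S|}\det K[s,S;t,S]\ge0\qquad\text{for }S\subset(s,t).\tag{5}$$
Sorting the columns takes $|S|$ transpositions, so total positivity implies (5). Condition (5) is also preserved by pointwise limits of kernels.

**Relation to DeNOTS.** Inserting time between consecutive observations is a stretch, so gap monotonicity implies the widening statement of Assumption B.5. Conversely, that statement contains (b) for nonempty $S$. The case $S=\emptyset$ follows by sending a single observation to $-\infty$, since $K$ vanishes at infinity.

### B.2 Rigidity

**Lemma B.1.** Let $K$ be gap-monotone with $F=1/P$, where $P$ is entire. There is $\theta^*\in(0,\infty]$ such that $\theta\mapsto P(i\theta)$ has negative derivative on $(0,\theta^*)$ and tends to $0$ as $\theta\uparrow\theta^*$.

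*Proof.* By Corollary 3.2, $K\ge0$, and $\Lambda(z)=\int e^{zt}K(t)\,dt$ converges on a maximal strip $|\operatorname{Re}z|<\theta^*$ with $\theta^*>0$. The identity $\Lambda(z)P(iz)=1$ holds on the imaginary axis, and hence on the strip. For $0<\theta<\theta^*$,
$$\Lambda'(\theta)=2\int_0^\infty t\sinh(\theta t)K(t)\,dt>0 .$$
If $\theta^*=\infty$, then $\Lambda(\theta)\to\infty$, as required. Otherwise we use the Pringsheim–Landau theorem: the abscissa of convergence of the Laplace transform of a nonnegative function is a singular point (Widder, 1941, Ch. II, §5). It gives $P(i\theta^*)=0$. ∎

**Proof of Theorem 4.1.** Work in $L^2(F\,d\omega/2\pi)$ and put $e_t=e^{i\omega t}$. Then $\langle e_s,e_t\rangle=K(s-t)$, and $\sigma_S(s)$ is the distance from $e_s$ to $\operatorname{span}\{e_t:t\in S\}$. Let $\mathcal P$ be the space of polynomials of degree less than $m$.

*Clustered observations.* Put $d=(e_\varepsilon-1)/\varepsilon$, so that
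$$\operatorname{span}\{e_0,e_\varepsilon,\dots,e_{k\varepsilon}\}=\operatorname{span}\{1,d,\dots,d^k\}.$$
We have $|d|\le|\omega|$, and $d\to i\omega$ pointwise as $\varepsilon\downarrow0$. For $k<m$, dominated convergence gives $d^k\to(i\omega)^k$ in norm. Fatou's lemma gives $\|d^m\|\to\infty$. The unit vectors $w=d^m/\|d^m\|$ thus tend to zero locally uniformly, and hence weakly.

The Gram matrix of $(1,d,\dots,d^{m-1},w)$ therefore tends to an invertible block-diagonal matrix, and $\langle e_s,w\rangle\to0$. Consequently,
$$\sigma_{\{0,\varepsilon,\dots,m\varepsilon\}}(s)\to\operatorname{dist}(e_s,\mathcal P).$$
For $y>0$ we have $e_y\notin\mathcal P$, since $e_y$ cannot agree with a polynomial on a set of positive measure. Convergence of Gram matrices then also gives
$$\sigma_{\{0,\varepsilon,\dots,(m-1)\varepsilon,\,y\}}(s)\to\operatorname{dist}(e_s,\mathcal P+\mathbb Ce_y).$$

*The Markov property.* Let $s<0<y$. By (b), the first limit is at most the second, so the two are equal. Hence $e_s-\Pi e_s\perp e_y$, where $\Pi$ is the orthogonal projection onto $\mathcal P$. That is,
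$$K(y-s)=\langle e_y,\Pi e_s\rangle .$$
By continuity, this holds for $s\le0\le y$. So the functions $K(\cdot+\tau)$ on $[0,\infty)$, for $\tau\ge0$, span a space of dimension at most $m$.

*The spectrum.* Shifts act on this space as a continuous semigroup, which has the form $e^{\tau A}$. Thus $K(\tau)=\ell(e^{\tau A}K)$, where $\ell$ is evaluation at $0$. It follows that
$$L(z)=\int_0^\infty e^{-z\tau}K(\tau)\,d\tau=\ell\big((z-A)^{-1}K\big)$$
for large $\operatorname{Re}z$. The right side is rational, with denominator of degree at most $m$. By Corollary 3.2, the integral is analytic across the imaginary axis, so it equals this rational function there too.

Hence $F(\omega)=L(i\omega)+L(-i\omega)=N(\omega)/D(\omega)$ for polynomials with $\deg D\le2m$. Finiteness of $\int\omega^{2m-2}F$ forces $\deg D-\deg N\ge2m$. So $N$ is constant and $\deg D=2m$.

*Orders one and two.* The polynomial $1/F$ is even. It is positive on $\mathbb R$ because $F$ is nonnegative and integrable. This settles necessity for $m=1$. For $m=2$, view $1/F$ as a quadratic in $\omega^2$. Lemma B.1 supplies a negative root. The product of the roots is positive, so both are negative. Conversely, the listed spectra have the form (1) and are gap-monotone. ∎

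**Proof of Corollary 4.2.** The positive cases have the form (1). A Matérn kernel has finite order, and $1/F$ is a polynomial only when $\nu+\frac12$ is an integer. For $\alpha<2$, the kernel $e^{-|t|^\alpha}$ has order one, so monotonicity forces $\alpha=1$. A compactly supported kernel has entire $F$, which cannot be the reciprocal of a nonconstant polynomial. Rational quadratic kernels violate Corollary 3.2. Finally, $\omega^4+\xi^4$ does not factor as Theorem 4.1 requires. ∎

**Proof of Theorem 4.3.** Rescale so that $K(0)=1$.

*Necessity.* The noisy variance is continuous in the observation times, even where they coincide. Take the target $0$ and fix $y,z>0$. By continuity and monotonicity, $N+1$ observations at $y$ give a variance no larger than $N$ observations at $y$ and one at $y+z$. Now $N$ coincident observations act as one with noise variance $\eta/N$. Letting $N\to\infty$ gives
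$$\sigma^2_{\{y\}}(0)\le\sigma^2_{\{y\}}(0)-\frac{\big(K(y+z)-K(y)K(z)\big)^2}{1-K(z)^2+\eta}.$$
So $K(y+z)=K(y)K(z)$, and $K$ is exponential.

*Sufficiency.* By the Markov property, the data on the two sides of $t$ are independent given $x(t)$. The posterior precision is therefore $1/v_-+1/v_+-1$, where $v_\pm$ are the variances given each side alone. Each $v_\pm$ is obtained from $1$ by alternately applying
$$v\mapsto\frac{v\eta}{v+\eta}\quad\text{at an observation},\qquad v\mapsto1-e^{-2\lambda g}(1-v)\quad\text{across a gap }g .$$
Both are increasing self-maps of $(0,1]$, and the second is nondecreasing in $g$. So a stretch cannot lower $v_\pm$ or the posterior variance. ∎

### B.3 Two Matrix Lemmas

We use Fredholm's identity. If $I+cA$ is invertible and $U,V$ have equal length, then
$$\det(I+cA)\,\det\big(A(I+cA)^{-1}\big)[U;V]=\sum_Zc^{|Z|}\det A[U,Z;V,Z],\tag{6}$$
where $Z$ runs over all index sets. Both sides equal
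$$\det\begin{pmatrix}A[U;V]&A[U;\cdot]\\cA[\cdot;V]&I+cA\end{pmatrix}.$$
The left side comes from a Schur complement, and the right side from expanding along the identity block.

**Lemma B.2.** Let $A$ be indexed by $J$ and have all minors positive. For $S\subset J$ and $0\le c<1/\operatorname{spr}A$,
$$p^A_S(c):=\sum_{W\subset J\setminus S}(-c)^{|W|}\det A[S\cup W]>0 .$$

*Proof.* Let $A_S$ be the Schur complement of $A[S]$. Then $p_S^A(c)=\det A[S]\det(I-cA_S)$. The entries of $A_S$ are $\det A[S,i;S,j]/\det A[S]$. Sorting rows and columns shows that $A_S$ is conjugate, by a diagonal sign matrix, to a matrix with positive entries.

The claim holds for $S=\emptyset$, since $\det(I-cA)$ starts at $1$ and has no zero on the interval. Suppose that it holds for $S$. The Perron root of $A_S$ is then at most $\operatorname{spr}A$, because $p_S^A$ vanishes at its reciprocal. For $j\notin S$, apply (6) to $A_S$ with $-c$ in place of $c$:
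$$p^A_{S+j}(c)=p^A_S(c)\big(A_S(I-cA_S)^{-1}\big)_{jj}=p^A_S(c)\sum_{k\ge0}c^k(A_S^{k+1})_{jj}>0 .\qquad∎$$

**Lemma B.3.** Let $\Gamma$ be a square matrix with all minors nonnegative. Fix indices $s<t$ with $\Gamma_{st}>0$, let $J$ be the set of indices strictly between them, and put
$$H_{ij}=\frac{\Gamma_{it}\Gamma_{sj}}{\Gamma_{st}}-\Gamma_{ij},\qquad i,j\in J .$$
If $c\ge0$ and $c\operatorname{spr}H<1$, then $M=\Gamma(I+c\Gamma)^{-1}$ satisfies
$$(-1)^{|S|}\det M[s,S;t,S]\ge0\qquad\text{for all }S\subset J .$$
For empty $J$, we read $\operatorname{spr}H$ as $0$.

*Proof.* Expansion in principal minors gives $\det(I+c\Gamma)\ge1$. Matrices with positive minors are dense among those with nonnegative minors (Whitney, 1952). By continuity, we may assume that all minors of $\Gamma$ are positive.

Let $Y$ be a set of indices outside $[s,t]$. Then $D_Y=\det\Gamma[s,Y;t,Y]>0$, since the same permutation sorts the rows and the columns. Let $\Sigma^Y$ be the Schur complement of this submatrix, so that
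$$\det\Sigma^Y[U;V]=\det\Gamma[s,Y,U;t,Y,V]/D_Y .\tag{7}$$
For increasing $U,V$, this minor has sign $\prod_{i\in U}\alpha_i\prod_{j\in V}\beta_j$, where
$$\alpha_i=(-1)^{\#\{k\in Y+s\,:\,k>i\}},\qquad\beta_j=(-1)^{\#\{k\in Y+t\,:\,k>j\}} .$$
For $i,j\in J$ we have $\alpha_i\beta_j=-1$. So $H^Y=-\Sigma^Y[J;J]$ has all minors positive. Also, $H^\emptyset=H$.

Adding an index $z\notin Y$ outside $[s,t]$ gives
$$H^{Y+z}_{ij}=H^Y_{ij}+\Sigma^Y_{iz}\Sigma^Y_{zj}/\Sigma^Y_{zz}.$$
The last term has sign $\alpha_i\beta_j=-1$. Hence $0<H^Y\le H$ entrywise, and $c\operatorname{spr}H^Y<1$ for every $Y$.

Now apply (6) to $\Gamma$ with $U=(s,S)$ and $V=(t,S)$. Terms in which $Z$ meets $S\cup\{s,t\}$ have a repeated row or column and vanish. Split each remaining $Z$ into $Y$ outside $[s,t]$ and $W\subset J\setminus S$. By (7),
$$(-1)^{|S|}\det(I+c\Gamma)\det M[s,S;t,S]=\sum_Yc^{|Y|}D_Y\,p_S^{H^Y}(c).$$
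The right side is positive by Lemma B.2. ∎

### B.4 Spectral Feedback

**Proof of Theorem 5.1.** We first reduce sufficiency to matrices, then treat the two signs of $c$, and finally prove necessity.

*Step 1: discretisation.* Let $\varepsilon=2^{-n}$. Let $\Gamma_\varepsilon=(\varepsilon K(v-w))_{v,w\in\varepsilon\mathbb Z}$, and let $\Gamma_{\varepsilon,N}$ be its restriction to $[-N,N]$. The Toeplitz operator $\Gamma_\varepsilon$ has symbol
$$\widetilde F_\varepsilon(\omega)=\varepsilon\sum_kK(\varepsilon k)e^{-i\omega\varepsilon k}=\sum_kF(\omega+2\pi k/\varepsilon),$$
where the second equality holds almost everywhere. By Corollary 3.2, the Riemann sums $\widetilde F_\varepsilon$ converge pointwise to $F$, and $0\le\widetilde F_\varepsilon\le\widetilde F_\varepsilon(0)\to F(0)$.

The spectra of $\Gamma_\varepsilon$ and $\Gamma_{\varepsilon,N}$ lie in $[0,\widetilde F_\varepsilon(0)]$. On this interval, $1+cz$ is bounded below by a positive constant, uniformly for small $\varepsilon$. Put $\psi(z)=z/(1+cz)$.

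The finite sections converge strongly to $\Gamma_\varepsilon$. By polynomial approximation of $\psi$, we get $\psi(\Gamma_{\varepsilon,N})\to\psi(\Gamma_\varepsilon)$ entrywise. For dyadic $v,w$ and small $\varepsilon$,
$$\frac{\psi(\Gamma_\varepsilon)_{vw}}{\varepsilon}=\frac1{2\pi}\int_{-\pi/\varepsilon}^{\pi/\varepsilon}\frac{\widetilde F_\varepsilon\,e^{i\omega(v-w)}}{1+c\widetilde F_\varepsilon}\,d\omega=\frac1{2\pi}\int_{\mathbb R}\frac{F\,e^{i\omega(v-w)}}{1+c\widetilde F_\varepsilon}\,d\omega .$$
This tends to $K^c(v-w)$ by dominated convergence. Dyadic points are dense and $K^c$ is continuous. It therefore suffices to prove (5) for $M=\psi(\Gamma)$, where $\Gamma=\Gamma_{\varepsilon,N}$, for all small $\varepsilon$ and all $N$.

*Step 2: $c\le0$.* Here $M^{-1}=\Gamma^{-1}+cI$ is positive definite. The conditional covariance given $S$ is the inverse of the precision matrix restricted to the complement of $S$. Hence
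$$M_S=(\Gamma_S^{-1}+cI)^{-1}=\sum_{k\ge0}|c|^k\Gamma_S^{k+1}.$$
The series converges because $|c|\,\|\Gamma_S\|\le|c|\,\|\Gamma\|<1$. By (d), conjugation by the diagonal matrix with entries $(-1)^{|S\cap(-\infty,v)|}$ makes $\Gamma_S$ entrywise nonnegative. It then does the same to $M_S$. This gives (5) and proves part 1.

*Step 3: $0<c\le c^*$.* Let $K$ be totally positive, and put $\Phi(\theta)=E(i\theta)$. Since (5) survives limits, we may assume $c<c^*$. Choose $\theta\in(\lambda_1,\lambda_2)$ with $-\Phi(\theta)>c$.

By (1), $CK$ is the density of
$$X_0+\sum_{j\ge1}(X_j-X_j')/\lambda_j ,$$
where $X_0\sim\mathcal N(0,2\gamma)$, the other variables are standard exponentials, and all are independent. Remove the summand $X_1/\lambda_1$, and let $\mu$ be $\lambda_1/C$ times the law of the remainder. Then
$$K(\tau)=e^{-\lambda_1\tau}\Psi(\tau),\qquad\Psi(\tau)=\int_{-\infty}^\tau e^{\lambda_1y}\mu(dy),\qquad\int e^{\theta y}\mu(dy)=\frac{\lambda_1-\theta}{\Phi(\theta)} .$$
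The last integral is finite because $\theta<\lambda_2$, so $\Psi(\infty)<\infty$. The function $\Psi$ is nondecreasing. It is positive because the remainder contains $-X_1'/\lambda_1$.

Define the nonincreasing function $G(\tau)=e^{-\lambda_1\tau}\big(\Psi(\infty)-\Psi(\tau)\big)$. By Fubini's theorem,
$$\int_{\mathbb R}e^{\theta\tau}G(\tau)\,d\tau=\frac1{\theta-\lambda_1}\int e^{\theta y}\mu(dy)=\frac1{|\Phi(\theta)|}.$$

Fix lattice points $s<t$, and form the matrix $H$ of Lemma B.3. Its entries are nonnegative by total positivity. For $s<v,w<t$, we have $\Psi(t-v)\le\Psi(t-s)$ and $\Psi(w-s)\le\Psi(\infty)$. Therefore
$$H_{vw}=\varepsilon e^{-\lambda_1(w-v)}\Big(\frac{\Psi(t-v)\Psi(w-s)}{\Psi(t-s)}-\Psi(w-v)\Big)\le\varepsilon\,G(w-v).$$
The matrix $H$ is similar to $(e^{\theta(w-v)}H_{vw})$. Bounding the row sums of the latter gives
$$\operatorname{spr}H\le\varepsilon\sum_{k\in\mathbb Z}e^{\theta\varepsilon k}G(\varepsilon k)\le e^{\theta\varepsilon}\int_{\mathbb R}e^{\theta\tau}G(\tau)\,d\tau=\frac{e^{\theta\varepsilon}}{|\Phi(\theta)|}.$$
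For small $\varepsilon$ this is below $1/c$, uniformly in $s$, $t$ and $N$. Lemma B.3 now gives (5).

*Step 4: necessity.* Let $c>0$, and suppose that $K^c$ is gap-monotone. Apply Lemma B.1 with $P=E+c$. On $(0,\theta^*)$, the function $\Phi$ has negative derivative and falls from $C$ to $-c$. It therefore has exactly one zero there, and that zero is simple. The positive zeros of $\Phi$ are the finite $\lambda_j$, counted with multiplicity. So $\lambda_1<\theta^*\le\lambda_2$, and
$$c=\lim_{\theta\uparrow\theta^*}|\Phi(\theta)|\le c^*.\qquad∎$$

### B.5 Error Bounds

**Proof of Theorem 6.1.** Gap monotonicity extends to infinite grids by taking infima. The piecewise affine maps that send $k\delta_{\min}\mapsto t_k$ and $t_k\mapsto k\delta_{\max}$ are stretches. Averaging over one gap proves part 1.

*The limit.* The variance
$$\sigma_S^2(t)=\inf_w\frac1{2\pi}\int\Big|e_t-\sum_{s\in S}w_se_s\Big|^2F\,d\omega ,$$
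with $w$ finitely supported, is monotone and homogeneous in $F$. The Matérn spectra $B_\lambda=q/(\omega^2+\lambda^2)^2$ are gap-monotone. By the Cauchy–Schwarz inequality, $(\omega^2+\xi^4)^2\le(1+\xi^4)(\omega^4+\xi^4)$. Hence
$$B_\xi\le F_\xi\le(1+\xi^4)B_{\xi^2}.$$

As $\lambda\downarrow0$, the variance under $B_\lambda$ increases to a limit. The limit is finite, since two weights that reproduce linear functions make $e_t-\sum w_se_s$ of size $O(\omega^2)$ at $0$. By the display, $F_\xi$ has the same limiting variance and the same limiting gap means. The limit thus inherits monotonicity and the bounds of part 1. It remains to compute $\lim_{\lambda\to0}V(\delta)$ under $B_\lambda$.

*The constant.* Put $F_k(\omega)=F(\omega+2\pi k/\delta)$. The uniform-grid formula (Zaytsev & Burnaev, 2017, Theorem 1) reads
$$V(\delta)=\frac1{2\pi}\int_{-\pi/\delta}^{\pi/\delta}\Big(\sum_kF_k-\frac{\sum_kF_k^2}{\sum_kF_k}\Big)d\omega .$$
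The integrand lies between $0$ and $2\sum_{k\ne0}F_k$, which is uniformly bounded for $F=B_\lambda$. We may therefore pass to the limit $F=q\omega^{-4}$ under the integral.

Put $z=\omega\delta/2$, $y=\sin^2z$ and $Z_n=\sum_k(z+\pi k)^{-n}$. Repeated differentiation of $Z_2=1/y$ gives
$$Z_4=\frac{1-\frac23y}{y^2},\qquad Z_8=\frac{1-\frac43y+\frac25y^2-\frac4{315}y^3}{y^4}.$$
Consequently,
$$Z_4-\frac{Z_8}{Z_4}=\frac{4/63}{1-\frac23y}-\frac2{105}.$$
The mean of $(1-\frac23\sin^2z)^{-1}$ over a period is $\sqrt3$. So
$$\lim_{\lambda\to0}V(\delta)=\frac{q\delta^3}{16}\Big(\frac{4\sqrt3}{63}-\frac2{105}\Big)=\kappa q\delta^3.\qquad∎$$

**Proof of Corollary 6.2.** We use the contraction argument of DeNOTS. Take a measurable version of $\mathbf x$; its paths are almost surely locally square integrable. Almost everywhere,
$$\tfrac{d}{dt}\|\mathbf h-\mathbf h^*\|\le-(b-aL_h)\|\mathbf h-\mathbf h^*\|+aL_x\|\hat{\mathbf x}-\mathbf x\| .$$
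Grönwall's lemma and Young's convolution inequality give
$$\int_0^T\|\mathbf h-\mathbf h^*\|^2dt\le\Big(\frac{aL_x}{b-aL_h}\Big)^2\int_0^T\|\hat{\mathbf x}-\mathbf x\|^2dt .$$
Take expectations, and apply Theorem 6.1 to each of the finitely many gaps in $[0,T]$. ∎
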